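# Certifying Robust Policies for Reinforcement Learning without Secret Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Global smoothing certifies the cumulative reward of a reinforcement learning (RL) agent by adding Gaussian noise of scale $\sigma$ to its observations. The certificate is void if the attacker sees that noise. We determine what this secrecy is worth. Consider $K$ actions, $N$-dimensional states and horizon $H$, and put $d=\min\{N,2\log K\}$. Suppose the agent's random coins are drawn every $k$ steps and published immediately. We show that sampling the smoothed action law by the Gumbel-max rule preserves clean behavior and certifies the reward up to a per-step radius of order $\sigma/\sqrt{kHd}$, or a total budget of order $\sigma/(k^{3/4}H^{1/4}\sqrt d)$. In the worst case over environments, both rates are optimal among all agents, with any memory and computing power. For long horizons and large $K<N$, the rule also attains the optimal per-step constant.

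## 1 Introduction

CROP (Wu et al., 2022) offers two ways to certify an agent whose observations are perturbed. *Local smoothing* produces a deterministic policy and searches the tree of trajectories that an attacker can induce. *Global smoothing* adds fresh noise at every step and certifies a per-step radius of order $\sigma/\sqrt H$ from clean rollouts. Kumar et al. (2022) prove the latter guarantee for adaptive attackers with a total $\ell_2$ budget of order $\sigma$.

The two strategies rest on different assumptions. A deterministic policy has nothing to hide, whereas global smoothing needs the current noise to be secret when the perturbation is chosen. To see why, change the base policy on a countable dense set. Clean rollouts are unaffected, yet an attacker who sees the noise can now select any action with an arbitrarily small perturbation. This raises two questions. *Can the reward of a smoothed policy be certified against an attacker who sees its coins? How much radius must be given up?*

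The table below answers both. Its last three rows give, up to constants, the largest budget at which an agent can retain the smoothed policy's reward in every environment.

| Coins | Per-step budget | Total budget |
|---|---|---|
| Secret (known certificates) | $\sigma/\sqrt H$ | $\sigma$ |
| Public, drawn every step | $\sigma/\sqrt{Hd}$ | $\sigma/(H^{1/4}\sqrt d)$ |
| Public, drawn every $k$ steps | $\sigma/\sqrt{kHd}$ | $\sigma/(k^{3/4}H^{1/4}\sqrt d)$ |
| Public, drawn once | $\sigma/(H\sqrt d)$ | $\sigma/(H\sqrt d)$ |

With a per-step budget and few actions, coins need to be fresh but hardly need to be secret. With a total budget, secrecy is essential for a horizon-free certificate.

**Technical Contributions.**

- We certify actions and cumulative reward against attackers who see the coins. The reward certificates reuse ordinary clean rollouts and need no tree search (Theorems 1 and 2).
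- We prove matching impossibility results for all public-coin agents, including all deterministic policies (Theorem 3).
- We show that the price of public coins under a per-step budget is asymptotically the factor $\sqrt{(4/3)\,k\log K}$ (Theorem 4).

## 2 Preliminaries

**Smoothed Policies.** We consider a Markov decision process (MDP) with states in $\mathbb R^N$, an action set $\mathcal A$ of size $K\ge2$, and horizon $H$. The cumulative reward $J$ is a function of the state-action trajectory. All maps are Borel, logarithms are natural, and $\Phi$ is the standard normal distribution function.

Given a base policy $\pi$, the *$\sigma$-randomized policy* $\pi'$ plays $\pi(s+\sigma Z)$ with a fresh $Z\sim\mathcal N(0,I_N)$. Write
$$p_a(s)=\Pr[\pi(s+\sigma Z)=a],\qquad p_A(s)=\sum_{a\in A}p_a(s).$$
Each $p_a$ is either everywhere positive or identically zero, and we ignore actions of the second kind. Let $\mathsf P$ be the trajectory law of $\pi'$ without attack.

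**Two Known Tools.** Let $F$ be a distribution function with a positive, even, log-concave density, and set $\psi^F_t(q)=F(F^{-1}(q)+t)$. For $t\geq0$ this concave function is the power of the best level-$q$ test of $F$ against its shift by $t$.

*Fact 1* (Dong et al., 2022, Theorem 3.2). Consider two laws $\mathsf P,\mathsf Q$ of a sequence of $B$ random variables. Suppose their conditional laws given each common past satisfy $\mathsf Q_j(\mathcal E)\le\psi_t^F(\mathsf P_j(\mathcal E))$ for all events $\mathcal E$. Then $\mathsf Q(\mathcal E)$ is at most the power of the best level-$\mathsf P(\mathcal E)$ test of $F$ against its shift by $t$ from $B$ independent samples. For $F=\Phi$, this power is $\psi^\Phi_{t\sqrt B}(\mathsf P(\mathcal E))$.

*Fact 2* (Cirel'son et al., 1976). If $W$ is a 1-Lipschitz function of $Z$, then $W-\mathbb EW$ has the law of Brownian motion at a stopping time bounded by 1. Hence $\mathbb E\chi(W-\mathbb EW)\le\mathbb E\chi(G)$ for convex $\chi$ and $G\sim\mathcal N(0,1)$.

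## 3 Robustness Certification with Public Coins

**Definition 1 (Public-coin agent).** Divide the horizon into $B=H/k$ blocks of $k$ steps. Independent coins are drawn and published at the start of each block. A *public-coin agent with period $k$* chooses each action as a function of its observations and the coins published so far.

The case $k=1$ describes fresh public randomness. The case $k=H$ covers a leaked seed and every deterministic policy.

**Definition 2 (Attack).** The agent observes $s_t+\delta_t$. The attacker knows the agent and the MDP, and chooses $\delta_t$ after seeing the history, the true state $s_t$, and all published coins. It has *per-step budget* $\varepsilon$ if $\|\delta_t\|_2\le\varepsilon$ for all $t$, and *total budget* $\rho$ if $\sum_t\|\delta_t\|_2^2\le\rho^2$.

We write $\mathsf Q$ for the attacked trajectory law and $\mu=\varepsilon/\sigma$.

## 4 Certification Strategy for Per-State Action

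We keep the action law of $\pi'$ and change how it is sampled.

**Definition 3 (Gumbel policy).** The coins for each step are independent rate-one exponential variables $U=(U_a)_{a\in\mathcal A}$. On observing $o$, play
$$\pi^G(o,U)=\arg\min_a\ U_a/p_a(o).$$

This rule selects $a$ with probability $p_a(o)$, so its clean trajectory law is $\mathsf P$. In the next lemma, the perturbation is chosen *after* the coins are revealed.

**Lemma 1 (Reachable actions).** *Let $\nu=\mu\,(1+1.26\sqrt d+0.63\mu)$. For all $s$ and $A\subseteq\mathcal A$,*
$$\Pr_U\big[\exists\,\|\delta\|_2\le\varepsilon:\ \pi^G(s+\delta,U)\in A\big]\le\psi^\Phi_\nu(p_A(s)).\tag{1}$$

The sharp constant requires a nearly logistic comparison in place of the Gaussian one. Put
$$\ell(q)=-\log\big(q(1-q)\big),\qquad \beta(q)=q(1-q)\big(2\sqrt{\log K}+3\sqrt{\ell(q)}\big),$$
and let $F_K$ solve $F_K'=\beta(F_K)$ with $F_K(0)=1/2$.

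**Lemma 2 (Sharp form).** *The function $F_K$ is a distribution function with a positive, even, log-concave, smooth density. Its Fisher information for location is at most $\big(\sqrt{(4/3)\log K}+3\big)^2$. For $\mu$ below a threshold depending only on $K$, the left side of (1) is at most $\psi_\mu^{F_K}(p_A(s))$.*

The proofs are in Appendices A.1 and A.2.

## 5 Certification Strategies for the Cumulative Reward

### 5.1 Certification under a Per-Step Budget

**Theorem 1 (Percentile bound).** *Run $\pi^G$ with period $k$ in any MDP. For every attack with per-step budget $\varepsilon$ and every trajectory event $\mathcal E$,*
$$\mathsf Q(\mathcal E)\le\Phi\big(\Phi^{-1}(\mathsf P(\mathcal E))+\nu\sqrt{kH}\big).\tag{2}$$
*In particular, the $p$-th percentile of the attacked reward is at least the $p'$-th percentile of the clean reward of $\pi'$, where $p'=\Phi(\Phi^{-1}(p)-\nu\sqrt{kH})$.*

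*Proof Sketch.* Within a block the attacker can plan ahead, so the shifts in (1) add. Across blocks the coins are fresh, so their squares add. See Appendix A.3.

CROP's percentile bound has $\mu\sqrt H$ in place of $\nu\sqrt{kH}$. For $k=1$ and small $\mu$, publishing the coins therefore costs a factor of at most about 2.9 in radius with three actions, and 3.4 with six, in any state dimension.

### 5.2 Certification under a Total Budget

An attacker with a total budget can wait for steps where the coins produce a near-tie. The next theorem bounds what this achieves. It is proved in Appendix A.4.

**Theorem 2 (Total-budget bound).** *There is a universal $C$ such that, in any MDP, every attack with total budget $\rho$ on $\pi^G$ with period $k$ satisfies*
$$\sup_{\mathcal E}|\mathsf Q(\mathcal E)-\mathsf P(\mathcal E)|\le C\big(k^{3/4}H^{1/4}\sqrt d\;\rho/\sigma\big)^{2/3}.$$

### 5.3 Inference with Finitely Many Samples

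Estimating $p_a$ does not bring secrecy back, as a routine rounding and union-bound argument shows. Round $o$ to a nearest point $\bar o$ of the grid $(\sigma\eta/\sqrt N)\mathbb Z^N$. Add $m$ standard Gaussian vectors $Z_i$ to each step's public coins. Then replace $p_a(o)$ in Definition 3 by the fraction $\hat p_a(o)$ of indices with $\pi(\bar o+\sigma Z_i)=a$.

**Proposition 1.** *Suppose $\nu\le1$, $\eta\le1/(12K)$, and $m\ge2\eta^{-2}\big(N\log(4\sqrt N/\eta)+\log(2K/\eta)\big)$. Then this agent satisfies (2) with $100HK\eta\,e^{2k\nu}$ added to the right side.*

The proof is in Appendix A.5. When the shift $\nu\sqrt{kH}$ is bounded, so is $k\nu$, and polynomially many evaluations of $\pi$ suffice.

## 6 Tightness of the Certification

The following results cover all public-coin agents, including agents designed for the particular MDP.

**Theorem 3 (Optimal rates).** *For each $\alpha\in(0,1)$ there is a constant $C$ with the following property. Let $N,K\ge2$, $\sigma>0$ and $kHd\ge C^2$. There are a base policy $\pi$ and an MDP with deterministic transitions, a random initial state and $J\in\{0,1\}$ such that:*

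1. *The policy $\pi'$ has $\mathsf P(J=1)\ge1-\alpha$.*
2. *Every public-coin agent with period $k$ has $\mathsf Q(J=1)\le\alpha$ under some attack that obeys both budgets*
$$\varepsilon=\frac{C\sigma}{\sqrt{kHd}},\qquad \rho=\frac{C\sigma}{k^{3/4}H^{1/4}\sqrt d}.$$

*Proof Sketch.* The agent earns merit by correlating its actions with Gaussian states. A change of variables shows that any agent that earns merit must leave the attacker choices. The attacker uses them to select action sequences with large random penalties, which cancel the merit. See Appendix A.6.

For $k=H$, this separates CROP's two strategies. Global smoothing certifies this MDP at a radius of order $\sigma/\sqrt H$. Every deterministic policy, and hence every locally smoothed policy, fails at a radius of order $\sigma/(H\sqrt d)$.

For the constant, define the best success probability that can always be retained:
$$V_H=\inf_{(\mathrm{MDP},\,\pi):\ \mathsf P(J=1)\ge p}\ \ \sup_{\text{agents}}\ \ \inf_{\text{attacks}}\ \mathsf Q(J=1).$$
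Here $J\in\{0,1\}$, agents have public coins with period $k$, and attacks have per-step budget $r\sigma/\sqrt{kH}$.

**Theorem 4 (Optimal constant).** *Fix $N>K\ge2$, $k$, $p\in(0,1)$ and $r>0$. As $H\to\infty$ through multiples of $k$,*
$$\Phi(\Phi^{-1}(p)-c_K^+r)\le\liminf V_H\le\limsup V_H\le\Phi(\Phi^{-1}(p)-c_K^-r),$$
*where*
$$c_K^+=\sqrt{\tfrac43\log K}+3,\qquad c_K^-=\sqrt{\tfrac23}\;\mathbb E\max_{i\le K}G_i$$
*and the $G_i$ are independent standard normal variables. The first inequality is achieved by $\pi^G$.*

Since $\mathbb E\max_iG_i\sim\sqrt{2\log K}$, both constants are asymptotic to $\sqrt{(4/3)\log K}$. The proof is in Appendix A.7.

## 7 Related Work

The closest results are the reward certificates of Wu et al. (2022) and Kumar et al. (2022). Later work treats other divergences (Mu et al., 2024), training for certification (Wang et al., 2025) and risk-sensitive objectives (Li et al., 2026). The randomized policies in these works all rely on hidden current noise. Zhang et al. (2020) show that stochastic policies can outperform deterministic ones under observation attacks, and Kaplowitz et al. (2026) study history-dependent agents. We know of no earlier horizon-dependent characterization for visible coins.

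For classifiers, Levine and Feizi (2021) derandomize $\ell_1$ smoothing, and Lucas et al. (2023) find empirically that fixing the seed costs little. Theorem 3 shows that for sequential decisions it can cost a factor $\sqrt{Hd}$. Dahiya et al. (2023) study attackers who *alter* the random generator, whereas ours only read it.

Several ideas are borrowed. The Gumbel-max rule is classical (see Maddison et al., 2014), and exponential clocks are a standard way to build stable random partitions (Buchbinder et al., 2013; Miller et al., 2013). The quantity $\min\{N,\log K\}$ appears in Fisher information bounds for quantized Gaussians (Barnes et al., 2020). Our attack is akin to online tampering (Mahloujifar et al., 2018), and Lemma 4 is in the spirit of volume bounds for partitions (Vander Woude et al., 2023).

**Conclusions.** Reward certification survives the publication of the agent's coins, and Gumbel-max sampling pays the optimal price. The optimality is worst-case over environments, and the leading constant is identified only as $K\to\infty$. We report no experiments, and the sample size in Proposition 1 is not optimized.

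## Appendix A: Proofs

### A.1 Proof of Lemma 1

Fix $s$ and write $a(Z)=\pi(s+\sigma Z)$. For $\|u\|\le1$, a Gaussian change of measure gives
$$p_a(s+\varepsilon u)=e^{-\mu^2\|u\|^2/2}\,w_a(u),\qquad w_a(u)=\mathbb E\big[e^{\mu\langle u,Z\rangle};\,a(Z)=a\big].$$
Let $w_a^+$ and $w_a^-$ be the maximum and minimum of $w_a$ on the unit ball. The prefactor does not depend on $a$, so every reachable action lies in
$$\mathcal R(s,U)=\{a:\ U_a/w_a^+\le U_b/w_b^-\text{ for all }b\}.\tag{3}$$

Let $p_A(s)=\Phi(z)$ and $\Gamma=e^{\mu\sqrt d+\mu^2/2}\le e^\nu$. We claim that
$$\sum_{a\in A}w_a^+\le\Gamma\,\Phi(z+\mu),\qquad \sum_{a\in A}w_a^-\ge\Gamma^{-1}\Phi(z-\mu).\tag{4}$$
For any vectors $u_a$ in the unit ball, $W=\max_a\langle u_a,Z\rangle$ is 1-Lipschitz and $\mathbb EW\le\sqrt d$. With $c=e^{\mu(\sqrt d-z)}$, Fact 2 gives
$$\mathbb E[e^{\mu W};\,a(Z)\in A]\le c\,\Phi(z)+\mathbb E\big(e^{\mu(\sqrt d+G)}-c\big)_+=\Gamma\,\Phi(z+\mu).$$
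Taking the $u_a$ to be the maximizers proves the first claim. Taking the negatives of the minimizers and using Cauchy–Schwarz gives $\Phi(z)^2\le\Gamma\Phi(z+\mu)\sum_Aw_a^-$. Log-concavity of $\Phi$ then proves the second.

Inequality (1) is trivial if $p_A(s)\in\{0,1\}$. Otherwise, if $\mathcal R$ meets $A$, then $\min_AU_a/w_a^+\le\min_{A^c}U_b/w_b^-$. The two minima are independent exponentials, so the odds of this event are
$$\frac{\sum_Aw_a^+}{\sum_{A^c}w_b^-}\le\Gamma^2\,\frac{\Phi(z+\mu)}{1-\Phi(z+\mu)}.$$
Comparing the Gaussian measures of a square and its inscribed disc gives $4\Phi(y)(1-\Phi(y))\le e^{-y^2/2}$. Hence the log-odds of $\Phi(y)$ have derivative at least $4\Phi'(0)>1/0.63$. Therefore
$$\Pr[\mathcal R\cap A\ne\emptyset]\le\Phi(z+\mu+0.63\log\Gamma^2)=\Phi(z+\nu).\qquad\blacksquare$$

For later use, let $D_a=w_a^++\sum_{b\ne a}w_b^-$. By (4) with $A=\mathcal A$,
$$\Pr[a\in\mathcal R]=w_a^+/D_a,\qquad D_a\ge1/\Gamma,\qquad \mathbb E|\mathcal R|\le\Gamma^2\le e^{2\nu}.\tag{5}$$

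### A.2 Proof of Lemma 2

**Properties of $F_K$.** In the log-odds coordinate $y$, the differential equation reads
$$y'=2\sqrt{\log K}+3\sqrt\ell,\qquad \ell=\log(2+2\cosh y).\tag{6}$$
Its solution is global, smooth, odd and onto $\mathbb R$. Moreover,
$$\beta'(q)=(1-2q)\Big(2\sqrt{\log K}+3\sqrt\ell-\frac3{2\sqrt\ell}\Big)$$
is decreasing, so the density $\beta(F_K)$ is log-concave. Its Fisher information is $\int_0^1\beta'^2$. The stated bound follows from Minkowski's inequality, $\int_0^1(1-2q)^2dq=1/3$ and $\int_0^1(1-2q)^2\ell\,dq=8/9$.

**Bounding the odds.** Fix $s$ and assume $q=p_A(s)\in(0,1)$. Put $\ell=\ell(q)$ and $T_a=U_a/p_a$. For $a\in A$ and $b\notin A$, let
$$M_{ab}=\max_{\|u\|\le1}\frac{w_a(u)/p_a}{w_b(u)/p_b},$$
with maximizer $u_{ab}$. Let $b^*$ minimize $T_b$ over $A^c$. It equals $b$ with probability $p_b/(1-q)$, and $T_{b^*}$ is an independent exponential of rate $1-q$.

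Reaching $A$ requires $T_a\le M_{ab^*}T_{b^*}$ for some $a\in A$. Given $b^*=b$, this has probability $m_b/(m_b+1-q)$, where $m_b=\sum_Ap_aM_{ab}$. By Jensen's inequality, the odds of reaching $A$ are at most
$$\frac q{1-q}\sum_{a\in A,\,b\notin A}\frac{p_ap_b}{q(1-q)}M_{ab}.$$

Take independent Gaussians $Z,Z'$ conditioned on $a=a(Z)\in A$ and $b=a(Z')\notin A$. Set $Y=\langle u_{ab},Z-Z'\rangle$ and $\phi(\lambda)=\log\mathbb Ee^{\lambda Y}$. Apply $1/\mathbb Ee^X\le\mathbb Ee^{-X}$ to the denominator of $M_{ab}$. The last sum is then at most $e^{\phi(\mu)}$, so the log-odds rise by at most $\phi(\mu)$.

**Bounding $\phi$.** We claim that, for $\mu$ small in terms of $K$,
$$\phi(\mu)\le\mu\big(2\sqrt{\log K}+2.5\sqrt\ell\big).\tag{7}$$
Summing over pairs $(a,b)$ and removing the conditioning gives $\phi(\lambda)\le\lambda^2+L$ for all real $\lambda$, where $L=2\log K+\ell$.

If $\ell\ge4\log K$, convexity gives $\phi(\mu)\le\mu\,\phi(\sqrt L)/\sqrt L\le2\mu\sqrt L\le\mu\sqrt{6\ell}$, which proves (7).

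If $\ell<4\log K$, then $\mathbb Ee^{2|Y|}$ is bounded in terms of $K$, so $\phi(\mu)\le\mu\mathbb EY+C_K\mu^2$. Let $g_a$ be the Gaussian barycenter of the cell $\{a(\cdot)=a\}$. Jensen's inequality gives $e^{\|g_a\|^2}\le e^{\|g_a\|^2/2}/p_a$, so $\|g_a\|^2\le2\log(1/p_a)$. The vector $c=\sum_Ap_ag_a=-\sum_{A^c}p_bg_b$ satisfies $\|c\|^2\le q(1-q)$ by Bessel's inequality. Thus
$$\mathbb E\|g_a-g_b\|^2\le2\log\frac{|A|}q+2\log\frac{|A^c|}{1-q}+\frac{2\|c\|^2}{q(1-q)}\le4\log K+2\ell,$$
where we used $|A||A^c|\le K^2/4$. Hence $\mathbb EY\le2\sqrt{\log K}+\sqrt{2\ell}$. Since $\ell\ge\log4$, (7) follows.

**Comparison with $F_K$.** For small $\mu$, the right side of (7) is at most $\ell/4$. As a function of $y$, the quantity $\ell$ is 1-Lipschitz, so it retains three quarters of its value along an interval of that length. Since $3\sqrt{3/4}>2.5$, the flow (6) crosses the interval within time $\mu$. $\blacksquare$

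### A.3 Proof of Theorem 1

Let $\mathsf P_j$ be the clean law of block $j$, including the state it ends in, given its first state.

**Lemma 3.** *Suppose sets $\mathcal R(s,U)$ satisfy $\Pr[\mathcal R(s,U)\cap A\ne\emptyset]\le\psi(p_A(s))$ for all $s,A$, where $\psi:[0,1]\to[0,1]$ is concave and nondecreasing. Condition on the past at the start of block $j$, before its coins are drawn. For any rule of choosing actions and any event $\mathcal E$ of the block,*
$$\Pr[\mathcal E\text{ occurs and every action of the block lies in its set }\mathcal R]\le\psi^{\circ k}(\mathsf P_j(\mathcal E)).$$

*Proof.* Number the steps $1,\dots,k$, with coins $U^1,\dots,U^k$. Realize each transition as a function of the state, the action and an independent uniform variable. Given these variables, an action sequence determines the states.

Let $I_i(a_1,\dots,a_i)$ indicate that this prefix has a continuation in $\mathcal E$ with $a_l\in\mathcal R(s_l,U^l)$ for all $l>i$. It does not depend on $U^1,\dots,U^i$. Let $\tilde a$ be a clean run of $\pi'$ with the same transition variables and independent smoothing noise. Put $q_i=\mathbb EI_i(\tilde a_1,\dots,\tilde a_i)$. Then $q_k=\mathsf P_j(\mathcal E)$, and $q_0$ bounds the probability in question.

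Condition on the transition variables, $\tilde a_{<i}$ and $U^{i+1},\dots,U^k$. This fixes $s_i$ and $A=\{a:I_i(\tilde a_{<i},a)=1\}$. Now $I_{i-1}(\tilde a_{<i})=1$ exactly when $\mathcal R(s_i,U^i)$ meets $A$, and $\mathbb E\,p_A(s_i)=q_i$. Jensen's inequality gives $q_{i-1}\le\psi(q_i)$. Iterating proves the lemma. $\blacksquare$

Apply Lemma 3 to the sets (3) with $\psi=\psi^\Phi_\nu$. Average over past coins given the past trajectory. Since $\mathsf P_j$ depends only on the first state, we obtain $\mathsf Q_j(\mathcal E)\le\psi^\Phi_{k\nu}(\mathsf P_j(\mathcal E))$. Fact 1 gives (2), because $k\nu\sqrt B=\nu\sqrt{kH}$. The percentile statement follows by taking $\mathcal E=\{J\le y\}$. $\blacksquare$

### A.4 Proof of Theorem 2

Scale so that $\sigma=1$. Below, $C$ denotes universal constants. We may assume $k\sqrt d\rho\le1/3$, since otherwise the bound is trivial. At any radius $r\le\rho$ we then have $k\nu\le3k\sqrt d\,r\le1$.

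Let $c_j$ be the expectation of $\sum\|\delta_t\|^2$ over block $j$, given the past trajectory. For any $r>0$, the conditional probability that some perturbation in the block exceeds $\min\{r,\rho\}$ is at most $c_j/r^2$. Also, for $|t|\le1$, Hölder's inequality gives
$$|\Phi(z+t)-\Phi(z)|=\big|\mathbb E[e^{tG-t^2/2}-1;\ G>-z]\big|\le C|t|\,\Phi(z)^{9/10}.$$

Apply Lemma 3 at radius $\min\{r,\rho\}$ to $\mathcal E$ and to its complement. With $q=\mathsf P_j(\mathcal E)$,
$$|\mathsf Q_j(\mathcal E)-q|\le\inf_{r>0}\Big(Ck\sqrt d\,r\,q^{9/10}+\frac{c_j}{r^2}\Big)\le\theta_j\,q^{3/5},\qquad\theta_j=C(k^2d\,c_j)^{1/3}.$$
Thus $L_j=d\mathsf Q_j/d\mathsf P_j$ exists. Taking $\mathcal E=\{\pm(L_j-1)>\lambda\}$ gives $\mathsf P_j(|L_j-1|>\lambda)\le2(\theta_j/\lambda)^{5/2}$. Integrating this tail yields $\mathrm{KL}(\mathsf Q_j\|\mathsf P_j)\le\mathbb E_{\mathsf P_j}(L_j-1)^2\le C\theta_j^2$.

Since $\sum_j\mathbb Ec_j\le\rho^2$, the chain rule and concavity give
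$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le CB^{1/3}(k^2d\rho^2)^{2/3}.$$
Pinsker's inequality finishes the proof. $\blacksquare$

### A.5 Proof of Proposition 1

Fix $s$. Since $\varepsilon\le\sigma$, observations in its $\varepsilon$-ball round to at most $(4\sqrt N/\eta)^N$ points. Each $p_a$ is $1/\sigma$-Lipschitz, so rounding changes it by at most $\eta/2$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ we have $|\hat p_a-p_a|\le\eta$ throughout the ball, for all $a$. Actions with $p_a\equiv0$ almost surely have $\hat p_a\equiv0$.

On this event, as $e^{\mu^2/2}\le2$, any reachable action $a$ satisfies
$$U_a/(w_a^++2\eta)\le U_b/(w_b^--2\eta)_+\quad\text{for all }b\ne a.$$
This condition is implied by $a\in\mathcal R(s,U)$ and has probability at most $(w_a^++2\eta)/(D_a-2K\eta)$. Call a step *bad* if some reachable action lies outside $\mathcal R$. By (4), (5) and $\Gamma\le e$, a step at a fixed state is bad with probability at most
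$$\eta+\sum_a\Big(\frac{w_a^++2\eta}{D_a-2K\eta}-\frac{w_a^+}{D_a}\Big)\le\eta+(4e+4e^3)K\eta\le100K\eta.$$

Condition on the past and the transition variables of a block. Before the first bad step, all actions lie in their sets $\mathcal R$. Sum over action prefixes, using (5) and the independence of the coins across steps. The first bad step is then a given step of the block with probability at most $100K\eta\,e^{2k\nu}$.

Finally, modify the process to play $\pi^G$ on the true state from the first bad step onward. The modified process always acts within $\mathcal R$, so Appendix A.3 gives (2) for it. It differs from the original with probability at most $100HK\eta\,e^{2k\nu}$. $\blacksquare$

### A.6 Proof of Theorem 3

The first step shows that correlating actions with a Gaussian input necessarily gives the attacker options.

**Lemma 4.** *Let $(v_a)$ be a finite family of vectors with $\|v_a\|^2\le V$, and let $f$ map their ambient space to the index set. For $x\sim\mathcal N(0,\tau^2I)$ and $h>0$, define*
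$$X(a)=\frac{h\langle v_a,x\rangle}{\tau^2},\qquad\mathcal O=\{a:\ f(x+h(v_a-v_{f(x)}))=a\},\qquad\Lambda=\sum_{a\in\mathcal O}e^{-X(a)}.$$
*Then $f(x)\in\mathcal O$ and $\mathbb E[1/\Lambda]\le e^{h^2V/(2\tau^2)}$.*

*Proof.* Let $\varphi$ be the density of $x$ and put $y=x-hv_{f(x)}$. Then $\mathcal O=\{a:f(y+hv_a)=a\}$ is a function of $y$. Splitting according to $f(x)$ shows that $y$ has density $g(y)=\sum_{a\in\mathcal O}\varphi(y+hv_a)$. Hence $\mathbb E[\varphi(y)/g(y)]\le1$. Moreover,
$$\frac{\varphi(y+hv_a)}{\varphi(y)}=\exp\Big(-X(a)+\frac{h^2}{\tau^2}\big(\langle v_a,v_{f(x)}\rangle-\tfrac12\|v_a\|^2\big)\Big)\le e^{-X(a)}e^{h^2V/(2\tau^2)}.$$
Sum over $\mathcal O$ and take reciprocals. $\blacksquare$

**The environment.** Scale so that $\sigma=1$. Fix $h,\tau>0$ and vectors $v_a$ in the unit ball of $\mathbb R^{N-1}$ with pairwise distances at most 1. Let $\omega=\mathbb E\max_a\langle v_a,Z\rangle$ be their Gaussian width. At time zero, draw independently:

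- vectors $x_t\sim\mathcal N(0,\tau^2I_{N-1})$, one for each step;
- identically distributed centered penalties $\xi_j(\mathbf a)$, one for each block $j$ and each $\mathbf a\in\mathcal A^k$.

The state is $s_t=(x_t,c_t)$, where $c_t\in[0,h/\sqrt H]$ is an injective Borel code of the time, all these draws, and the past actions. The transitions are therefore deterministic. Let $X_t(a)=h\langle v_a,x_t\rangle/\tau^2$, and let $\mathbf a_j$ be the action sequence of block $j$. Define the score
$$S=\sum_tX_t(a_t)-\sum_j\xi_j(\mathbf a_j).$$
The only reward is $J=\mathbf 1\{S\ge\theta\}$, paid after the last action. The base policy is $\pi(x,c)=\arg\max_a\langle v_a,x\rangle$, with a fixed tie-breaking rule.

Under $\pi'$, let $y_t$ be the noisy version of $x_t$. Then $x_t$ equals $\tau^2y_t/(1+\tau^2)$ plus an independent Gaussian of variance $\tau^2/(1+\tau^2)$ per coordinate. Together with Fact 2, this shows that $\sum_tX_t(a_t)$ has mean
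$$\bar S=hH\omega/\sqrt{1+\tau^2}$$
and variance at most $h^2H/\tau^2$. The incurred penalties are independent copies of $\xi$, independent of this sum.

All attacks below set the last observed coordinate to zero. This costs at most $h/\sqrt H$ per step.

**Parameters.** Let $n=\min\{N-1,\lfloor\log_2K\rfloor\}$, so $d/4\le n\le d$. Let the $v_a$ cover the cube $\{\pm1/(2\sqrt n)\}^n$, padded with zeros. Then $\omega=\Phi'(0)\sqrt n$. Take $\tau=1$ and centered standard Gumbel penalties, whose variance is below 2. Set
$$h=C_0/\sqrt{kHd},\qquad\theta=\tfrac34\bar S.$$
We choose $C_0$ large in terms of $\alpha$, and then $C\ge4C_0$ large. Thus $h\le1/4$, and
$$C_0\sqrt B/8\le\bar S\le C_0\sqrt B,\qquad h^2H/2\le0.45\,\bar S.$$
Since $Hd\ge\sqrt{kHd}\ge C$, the clean score satisfies $\mathrm{Var}(S)/\bar S^2\le51/C+128/C_0^2$. Chebyshev's inequality proves part 1.

**The attack.** Given its previous observations and the published coins, the agent at step $t$ is a map $f_t$ from the first $N-1$ observed coordinates to actions. Define $\mathcal O_t$ and $\Lambda_t$ by Lemma 4. Any $a\in\mathcal O_t$ can be induced by the perturbation $h(v_a-v_{f_t(x_t)})$, whose norm is at most $h$.

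First consider an auxiliary random process. At an *active* step, it induces $a\in\mathcal O_t$ with probability $\kappa_t(a)=e^{-X_t(a)}/\Lambda_t$. Steps are active until $n_0=\lceil7\bar S/\alpha\rceil$ of them have had $|\mathcal O_t|\ge2$. Afterwards the process takes $f_t(x_t)$, with $\kappa_t=1$.

At the start of block $j$, the attacker knows all the $x_t$ and the block's coins. It can therefore compute the law $\kappa(\mathbf a)=\prod_t\kappa_t(a_t)$ that this process gives to the block's action sequence. It induces the sequence that maximizes $\xi_j(\mathbf a)+\log\kappa(\mathbf a)$.

By the Gumbel-max property, the maximizer has law $\kappa$, and the maximum $\zeta_j$ is an independent centered Gumbel variable. So the variables $(x_t,a_t)$ follow the auxiliary process, and
$$S=\sum_t\big(X_t(a_t)+\log\kappa_t(a_t)\big)-\sum_j\zeta_j.\tag{8}$$
At an active step the summand equals $-\log\Lambda_t$, which is at most $\max_aX_t(a)-\log|\mathcal O_t|$. At an inactive step it is at most $\max_aX_t(a)$.

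Each of the following events has probability at least $1-\alpha/3$:

- $-\sum_{t\text{ active}}\log\Lambda_t\le h^2H/2+\log(3/\alpha)\le\bar S/2$. By Lemma 4, the products of $e^{-h^2/2}/\Lambda_t$ over active steps form a supermartingale.
- $-\sum_j\zeta_j<\bar S/4$. This follows from Chebyshev's inequality.
- $\sum_t\max_aX_t(a)\le3\sqrt2\,\bar S/\alpha$. The sum is nonnegative with mean $\sqrt2\,\bar S$, so Markov's inequality applies.

Suppose all three hold. If the cap $n_0$ is not reached, every step is active and $S<3\bar S/4$. If it is reached, the first sum in (8) is at most $3\sqrt2\,\bar S/\alpha-n_0\log2<0$, so $S<\bar S/4$. In both cases $J=0$.

Every perturbation has norm at most $\sqrt2\,h$. The total squared norm is at most $(n_0+1)h^2=O_\alpha\big(\sqrt B/(kHd)\big)$. These are the two budgets in part 2. $\blacksquare$

### A.7 Proof of Theorem 4

**Lower bound on $V_H$.** Use $\pi^G$. Apply Lemma 3 to the sets of actually reachable actions, with $\psi=\psi^{F_K}_\mu$ from Lemma 2. Each block is dominated by a shift of $F_K$ by $k\mu=r/\sqrt B$. By Fact 1, $\mathsf Q(J=0)$ is at most the power of the best level-$(1-p)$ test for this shift from $B$ samples, uniformly over MDPs and attacks.

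For a positive smooth density with finite Fisher information $\mathcal I$, this power has limit superior at most $\Phi(\Phi^{-1}(1-p)+r\sqrt{\mathcal I})$ (van der Vaart, 1998, Example 7.8 and Theorem 15.4). Lemma 2 gives $\sqrt{\mathcal I}\le c_K^+$.

**Upper bound on $V_H$.** Fix $\tau>0$, $\eta\in(0,1/3)$ and $z>\Phi^{-1}(p)$. Use the environment of Appendix A.6 with the following choices:

- The $v_a$ are $K$ standard basis vectors divided by $\sqrt2$, so $\omega=\mathbb E\max_iG_i/\sqrt2$.
- We take $h=\varepsilon/\sqrt{1+1/H}$, so the attack below has per-step budget $\varepsilon$.
- Penalties are uniform on a centered interval of length $3(1+\eta)$. Their standard deviation is $\varsigma=\sqrt3(1+\eta)/2$.
- The threshold is $\theta=\bar S-z\varsigma\sqrt B$.

Then $\bar S/\sqrt B\to r\omega/\sqrt{1+\tau^2}$, while $\sum_tX_t(a_t)$ has bounded variance under $\pi'$. The central limit theorem gives $\mathsf P(J=1)\to\Phi(z)>p$.

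Given the past and the coins of block $j$, the agent is a map $f$ from the block's concatenated inputs to $\mathcal A^k$. Apply Lemma 4 to the concatenated vectors, with $V=k$, and let $R=|\mathcal O|$. The attacker induces the sequence $\mathbf a_j\in\mathcal O$ with the largest penalty.

The baseline penalties $\xi_j^0=\xi_j(f(x))$ are independent and uniform. The gain $\Delta_j=\xi_j(\mathbf a_j)-\xi_j^0$ lies in $[0,4]$ and satisfies
$$\mathbb E[\Delta_j\mid\text{past},x]=3(1+\eta)\frac{R-1}{2(R+1)}\ge(1+\eta)\Big(1-\frac1R\Big).$$

Call the block *regular* if $\max_{\mathbf a}|X(\mathbf a)|\le\eta/8$. A fourth-moment bound shows that it is irregular with probability $O(h^4)=O(B^{-2})$. Put $Y_j=\Delta_j-X(\mathbf a_j)$ on regular blocks and $Y_j=0$ otherwise. With $\lambda=\eta/100$, we claim that on regular blocks
$$\mathbb E[e^{-\lambda Y_j}\mid\text{past},x]\le1-\lambda+\lambda/\Lambda.\tag{9}$$
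For $R=1$, this is the convexity inequality $e^{\lambda X}\le1-\lambda+\lambda e^X$. For $R\ge2$, we have $|Y_j|\le5$, and the conditional mean of $Y_j$ is at least $1-1/R+3\eta/8$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the left side of (9) is at most $1-\lambda+\lambda(1/R-\eta/8)$. Finally, $1/\Lambda\ge e^{-\eta/8}/R\ge1/R-\eta/8$, which proves (9).

Lemma 4 and (9) give $\mathbb E[e^{-\lambda Y_j}\mid\text{past}]\le1+O(1/B)$. Hence $\mathbb E\exp(-\lambda\sum_jY_j)=O(1)$, uniformly over agents. With probability tending to one, all blocks are regular and
$$S=-\sum_j\xi_j^0-\sum_jY_j\le-\sum_j\xi_j^0+B^{1/4}.$$
The central limit theorem yields
$$\limsup V_H\le\Phi\Big(z-\frac{r\omega}{\varsigma\sqrt{1+\tau^2}}\Big).$$
Let $\tau,\eta\downarrow0$ and $z\downarrow\Phi^{-1}(p)$. The coefficient of $r$ tends to $2\omega/\sqrt3=c_K^-$. $\blacksquare$
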